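# STRONG CONVERGENCE OF THE DOUGLAS–RACHFORD ALGORITHM FOR QUASI-ODD OPERATORS, AND A CONVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lions and Mercier proved that the Douglas–Rachford algorithm converges strongly when both maximal monotone operators are odd. We replace oddness by an inequality, called quasi-oddness, which is required only near one primal-dual solution, and we allow all relaxation parameters $\theta_n\in[0,1]$ with $\sum\theta_n(1-\theta_n)=\infty$. We also prove a converse. Let a semialgebraic maximal monotone operator on $\mathbb R^d$, whose graph contains the origin, act coordinatewise on $\ell^2$. The governing sequence of the classical algorithm then converges strongly, for every linear maximal monotone second operator and every starting point, if and only if the operator is quasi-odd at the origin. For arbitrary operators, the global form of the inequality is characterized in the same way, provided one allows Hilbert sums of copies obtained by rescaling, linear changes of variables and skew perturbations.

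Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $H$. We are concerned with the problem

$$0\in A(u)+B(u),\tag{1}$$

assumed to have a solution, and with the algorithm

$$v^{n+1}=(1-\theta_n)v^n+\theta_nR_AR_Bv^n,\qquad u^n=J_Bv^n.\tag{2}$$

Here $\lambda>0$ is fixed, $J_B=(I+\lambda B)^{-1}$ and $R_B=2J_B-I$, and similarly for $A$. The Douglas–Rachford algorithm is the case $\theta_n=\frac12$.

For that case, Lions and Mercier [15, Theorem 1] showed that $v^n$ converges weakly to some $v$ such that $J_Bv$ solves (1), and that the convergence is strong if $A$ and $B$ are *odd*. Svaiter [18] proved that $u^n$ always converges weakly. Both weak statements are now known [3, Theorem 26.11] under the condition

$$\theta_n\in[0,1],\qquad \sum_n\theta_n(1-\theta_n)=\infty.\tag{3}$$

Strong convergence may fail (Bùi–Combettes [10]), even for two normal cones (Bùi–Luo–Wang [11]). Apart from results based on compactness, uniform monotonicity or special geometry [3], [5], [15], which are of a different nature, it is known for odd operators and for affine ones [1], [4]. Under the full condition (3), it was obtained recently in the *linear* case by Bartz–Bauschke–Gao [2]; see also Dao–Tam–Truong [12].

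We call $B$ *quasi-odd* at a point $(\bar u,\bar b)$ of its graph if there is $K\geq1$ such that

$$(b-b',y-y')\leq K\big[(b-\bar b,y-\bar u)+(b'-\bar b,y'-\bar u)\big]\tag{4}$$

for all points $(y,b)$, $(y',b')$ of the graph in some norm neighborhood of $(\bar u,\bar b)$.

Inequalities of this type are not new. Written for a single nonexpansive map on its whole domain, (4) is the hypothesis of the strong ergodic theorem of Brezis–Browder [6]. Related conditions were used for evolution equations by Gripenberg [13] and Mitidieri [16]. We prove two things.

First, (2) converges strongly under (3), from every starting point, as soon as $A$ and $B$ are each quasi-odd at one primal-dual solution. The hypothesis is *local*, although the iterates are not known beforehand to come near that solution. It covers, for instance, all polynomial maximal monotone operators. To our knowledge, the range (3) is new even for odd operators.

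Second, the condition is *necessary* if strong convergence is to hold against every linear operator, in each of the two settings described in the abstract.

Sufficiency is proved in § 1 and necessity in § 2. Examples are given in § 3; one of them shows that the semialgebraic assumption cannot simply be dropped. The limits of the results are discussed in § 4.

## 1. Sufficiency of the condition.

### 1.1. Assumptions and notations.

We write $(\cdot,\cdot)$ and $|\cdot|$ for the scalar product and the norm, and identify an operator with its graph. An operator is *linear* if its graph is a linear subspace. For $p=(y,b)$ and $p'=(y',b')$ in $H\times H$, we define the scalars

$$\delta(p)=(b,y),\qquad q(p,p')=(b,y')+(b',y).$$

Thus $\delta(p-p')=\delta(p)+\delta(p')-q(p,p')$, and monotonicity says that this quantity is nonnegative on the graph. We assume that

$$\text{there are }\bar u\in H,\ \bar a\in A(\bar u),\ \bar b\in B(\bar u)\text{ with }\bar a+\bar b=0,\tag{5}$$

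and put $\bar v=\bar u+\lambda\bar b$.

Replacing $A$ by $\lambda(A(\cdot+\bar u)-\bar a)$, $B$ by $\lambda(B(\cdot+\bar u)-\bar b)$ and $v^n$ by $v^n-\bar v$, we may suppose in the proofs that $\lambda=1$ and $\bar u=\bar a=\bar b=0$. Then (4) reads

$$\delta(p-p')\leq K[\delta(p)+\delta(p')].\tag{6}$$

For a nonexpansive map $R$ with $R0=0$, we set

$$E_R(x,x')=|x-x'|^2-|Rx-Rx'|^2,\qquad D_R(x)=E_R(x,0).$$

When $R=R_B$, Minty's parametrization $p(x)=\frac12(x+Rx,\,x-Rx)$ is a bi-Lipschitz map from $H$ onto the graph of $B$, and $E_R(x,x')=4\delta(p(x)-p(x'))$. Hence (6) is the same as

$$E_R(x,x')\leq K[D_R(x)+D_R(x')].\tag{7}$$

### 1.2. Quasi-odd operators.

We first show that the condition can be tested along lines, and that it spreads from a neighborhood to every bounded set.

**PROPOSITION 1.** *Let $B$ be maximal monotone with $0\in B(0)$, and let $R=R_B$, $E=E_R$, $D=D_R$. The following are equivalent:*

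(a) *$B$ is quasi-odd at the origin;*

(b) *there are $\sigma\in(0,1]$ and $K_1,\rho>0$ such that $E(x,-\sigma x)\leq K_1D(x)$ for $|x|\leq\rho$;*

(c) *for every $r>0$ there is $K$ such that (7) holds for $|x|,|x'|\leq r$.*

*Proof.* Expanding the squares, one finds for every real $t$

$$|R(tx)-tRx|^2+(1-t)D(tx)+tE(x,tx)=t(1-t)D(x).$$

Since $E$ and $D$ are nonnegative, this gives

$$|R(tx)-tRx|^2\leq D(x),\qquad D(tx)\leq D(x)\qquad(0<t\leq1),\tag{8}$$

$$|R(-\sigma x)+\sigma Rx|^2+D(-\sigma x)\leq\sigma E(x,-\sigma x)\qquad(\sigma>0).\tag{9}$$

Clearly (c) implies (a). Assume (a) and let $\sigma=1/(2K)$. For small $x$, (7) and (9) give

$$E(x,-\sigma x)\leq KD(x)+\tfrac12E(x,-\sigma x),$$

which is (b).

To go from (b) to (c), we use the following inequality, valid for $0<s\leq1$ and any four points $p,p',p_*,p'_*$ of the graph:

$$s^2\delta(p-p')\leq2[\delta(p)+\delta(p')+\delta(p_*)+\delta(p'_*)]-q(p_*+sp,\,p'_*+sp').\tag{10}$$

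Indeed, bilinearity gives

$$-s^2q(p,p')=q(p_*,p'_*)+sq(p_*,p')+sq(p,p'_*)-q(p_*+sp,\,p'_*+sp').$$

By monotonicity, each of the first three values of $q$ on the right is at most the sum of the values of $\delta$ at its two arguments. Adding $s^2[\delta(p)+\delta(p')]$ yields (10).

Now assume (b). Put $t=\min(1,\rho/r)$ and $s=\sigma t$. For $|x|\leq r$ let

$$e(x)=R(-sx)+sRx=[R(-\sigma tx)+\sigma R(tx)]-\sigma[R(tx)-tRx].$$

Using (9) and (b) at the point $tx$, and then (8), we obtain

$$D(-sx)\leq K_1D(x),\qquad |e(x)|^2\leq2(K_1+1)D(x).$$

Moreover $p(-sx)+sp(x)=\frac12(e(x),-e(x))$. Applying (10) to $p(x),p(x'),p(-sx),p(-sx')$, we get

$$s^2E(x,x')\leq2(K_1+1)[D(x)+D(x')]+2(e(x),e(x'))\leq4(K_1+1)[D(x)+D(x')].\qquad\square$$

*Remark 1.* Here are four classes of quasi-odd operators. In each case the base point has been moved to the origin.

1. Suppose there are $\sigma\in(0,1]$ and $K_1$ such that, for every $p=(y,b)\in B$ near the origin, some $p_*=(-\sigma y,b_*)\in B$ satisfies $\delta(p_*)\leq K_1\delta(p)$. For $s=\sigma$ the last term of (10) vanishes, so (6) holds with $K=2(1+K_1)/\sigma^2$.

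2. *$B$ is odd near the base point.* This is case 1 with $p_*=-p$. It includes an affine operator at any point of its graph.

3. *$B$ is polynomial.* By this we mean that $B$ is single valued, that its domain is an affine subspace, and that for some $m$ its restriction to each line of the domain is a polynomial of degree at most $m$. Then $\pi(t)=(B(ty),y)$ is a nondecreasing polynomial with $\pi(0)=0$. Equivalence of norms on polynomials of degree at most $m$ gives
$$-\pi(-1)\leq K_1\max_{[0,1]}|\pi|=K_1\pi(1),$$
with $K_1$ depending only on $m$. Case 1 applies with $\sigma=1$. Thus $B$ is quasi-odd at *every* point of its graph.

4. *$B=\partial f$, where $f(0)=0=\min f$ and, for some $\sigma>0$, $f(-\sigma y)\leq f(y)$ for small $y$.* Conditions of this kind were used for gradient flows by Bruck [9] and Okochi [17]. The subgradient inequality gives
$$-\sigma(b,y')\leq(b,y)+f(-\sigma y')-f(y)\leq\delta(p)+\delta(p'),$$
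so one can take $K=1+2/\sigma$.

### 1.3. Convergence of the algorithm.

**THEOREM 1.** *Assume (3) and (5), and suppose that $A$ is quasi-odd at $(\bar u,\bar a)$ and $B$ at $(\bar u,\bar b)$. Then, for every $\lambda>0$ and $v^0\in H$, the sequence $v^n$ defined by (2) converges strongly to some $v$, and $u^n$ converges strongly to the solution $J_Bv$ of (1). Moreover, there is a constant $K$, independent of $n$ and of the $\theta_n$, such that*

$$|v^n-v|^2\leq K\big(|v^n-\bar v|^2-|v-\bar v|^2\big).$$

#### 1.3.1. Preliminary results.

We use the following classical fact.

**RESULT** ([3, Theorem 5.15]). *If $N:H\to H$ is nonexpansive and has a fixed point, and if (3) holds, then the sequence $v^{n+1}=(1-\theta_n)v^n+\theta_nNv^n$ converges weakly to a fixed point of $N$.*

For constant $\theta_n$, strong convergence is obtained in [1], [6] by comparing an orbit with its shifts. (Variable steps for the resolvents of one odd operator are treated by Brezis–Lions [7].) Under (3), a shifted orbit obeys a different recursion. We therefore shift a polygonal interpolation of the orbit and average over the shift.

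**LEMMA 1.** *Let $N:H\to H$ be nonexpansive with $N0=0$, and suppose that $N$ satisfies (7), with $K\geq1$, on the ball $|x|\leq r$. Let $|v^0|\leq r$ and $v^{n+1}=(1-\theta_n)v^n+\theta_nNv^n$, where (3) holds. Then $v^n$ converges strongly to a fixed point $v$, and $|v^n-v|^2\leq K(|v^n|^2-|v|^2)$.*

*Proof.* We may discard the steps with $\theta_n=0$. Let $v$ be the weak limit, and put

$$d_n=v^n-Nv^n,\quad y_n=\tfrac12(v^n+Nv^n),\quad D_n=D_N(v^n),\quad\mu_n=\theta_n(1-\theta_n).$$

We have

$$|v^n|^2-|v^{n+1}|^2=\theta_nD_n+\mu_n|d_n|^2,\tag{11}$$

so $|v^n|$ decreases to some $r_\infty$. Also

$$|d_{n+1}|\leq|v^{n+1}-Nv^n|+|v^n-v^{n+1}|=|d_n|.$$

By (3) and (11), $|d_n|$ therefore decreases to $0$. The hypothesis (7) can be written

$$(d_m,y_l)+(d_l,y_m)\geq-\tfrac{K-1}{2}(D_m+D_l).\tag{12}$$

*Step 1: interpolation.* Let $t_n=\sum_{j<n}\theta_j$, which tends to infinity. For $t\in[t_n,t_{n+1})$ set

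$$d(t)=d_n,\quad D(t)=D_n,\quad\alpha(t)=\tfrac12-(t-t_n),\quad V(t)=y_n+\alpha(t)d_n.$$

Then $V$ is the polygonal path with $V(t_n)=v^n$. It satisfies $V'=-d$ almost everywhere, $|V|\leq r$, and $V(t)\rightharpoonup v$. By (12), for $s\geq0$ and almost every $t$,

$$-\frac{d}{dt}(V(t),V(t+s))\geq-\tfrac{K-1}2[D(t)+D(t+s)]+[\alpha(t)+\alpha(t+s)]\,(d(t),d(t+s)).$$

Integrate over $0\leq t\leq t_M$ and average over $0\leq s\leq k$, where $k\geq1$. With $\Lambda(s)=\int_s^\infty D(t)\,dt$, we get

$$\frac1k\int_0^k(v^0,V(s))\,ds\geq\frac1k\int_0^k(v^M,V(t_M+s))\,ds-\frac{K-1}2\Big[\Lambda(0)+\frac1k\int_0^k\Lambda(s)\,ds\Big]+I_{k,M},\tag{13}$$

where

$$I_{k,M}=\frac1k\iint_\Omega[\alpha(t)+\alpha(t')]\,(d(t),d(t'))\,dt\,dt',\qquad\Omega=\{0\leq t\leq t_M,\ 0\leq t'-t\leq k\}.$$

*Step 2: a bound for $I_{k,M}$.* Let

$$h_n=\min\Big(\frac{2r}k,\ \max\{|d_j|:t_{j+1}\geq t_n-k\}\Big).$$

We claim that

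$$|I_{k,M}|\leq13\sum_n\mu_n|d_n|h_n.\tag{14}$$

On $[t_n,t_{n+1})$ write $\alpha(t)=\frac12(1-\theta_n)-\xi(t)$, where $\xi(t)$ is $t$ minus the midpoint of this interval.

Consider first the two terms containing $\frac12(1-\theta_n)$. Fix the corresponding variable in $[t_n,t_{n+1})$. The other variable runs over an interval of length at most $k$ contained in $[t_n-k,\infty)$. The integral of $d$ over that interval is an increment of $V$, so its norm is at most $kh_n$. These two terms together contribute at most $\sum\mu_n|d_n|h_n$.

For the terms containing $\xi$, consider a rectangle $\Pi=[t_m,t_{m+1}]\times[t_l,t_{l+1}]$ with $m<M$. The factor $(d(t),d(t'))$ is constant inside it. The integral of $\xi(t)+\xi(t')$ over $\Pi\cap\Omega$ vanishes unless $\Pi$ meets one of the lines $t'=t$, $t'=t+k$. In all cases,

$$\Big|\iint_{\Pi\cap\Omega}[\xi(t)+\xi(t')]\,dt\,dt'\Big|\leq\theta_m\theta_l|\theta_m-\theta_l|\leq\mu_m\theta_l+\mu_l\theta_m.$$

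To see the first inequality, note that the reflection $(\xi,\xi')\mapsto(-\xi',-\xi)$ preserves $t'-t$ and changes the sign of the integrand. Hence the concentric square of side $\min(\theta_m,\theta_l)$ contributes nothing. The rest of $\Pi$ has area $\min(\theta_m,\theta_l)|\theta_m-\theta_l|$, and the integrand is bounded there by $\max(\theta_m,\theta_l)$.

Now fix one of the two indices, say equal to $n$, and consider the rectangles that meet one of the two lines. Their other indices $j$ satisfy $\sum\theta_j\leq6$, because for each line the corresponding intervals lie in an interval of length $3$. They also satisfy $t_{j+1}\geq t_n-k$, so that $|d_j|/k\leq h_n$. The terms containing $\xi$ therefore contribute at most $12\sum\mu_n|d_n|h_n$. This proves (14).

*Step 3: the bound tends to zero.* Let $s_n=\sum_{j<n}\mu_j$, and define $\varphi(s)=|d_n|$ for $s\in[s_n,s_{n+1})$. By (3) and (11), $\varphi$ is defined on $[0,\infty)$ and $\int\varphi^2\leq r^2$.

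Suppose that $s\in[s_n,s_{n+1})$, $s\geq k+2$ and $t_{j+1}\geq t_n-k$. Since $\mu_i\leq\theta_i\leq1$, we have $s_j\geq s_n-k-1>s-k-2$. Hence $|d_j|\leq\varphi(s-k-2)$. It follows that

$$\sum_n\mu_nh_n^2\leq(k+2)\frac{4r^2}{k^2}+\int_0^\infty\min\Big(\frac{2r}k,\varphi(s)\Big)^2ds.$$

The right side tends to $0$ as $k\to\infty$, by dominated convergence. By (14) and the Cauchy–Schwarz inequality, $\sup_M|I_{k,M}|\to0$.

*Step 4: passage to the limit.* In (13), let $M\to\infty$. Since $|V(t_M+s)-v^M|\leq k|d_M|$, the first term on the right tends to $r_\infty^2$. Then let $k\to\infty$, using $\Lambda(s)\to0$ and $\Lambda(0)\leq|v^0|^2-r_\infty^2$. The same argument applies to the sequence started at $v^n$, and gives

$$(v^n,v)\geq r_\infty^2-\tfrac{K-1}2\big(|v^n|^2-r_\infty^2\big)\qquad(n\geq0).\tag{15}$$

Letting $n\to\infty$, we find $|v|\geq r_\infty$. Hence $|v|=r_\infty$ and the convergence is strong. The estimate follows by expanding $|v^n-v|^2$ and using (15). $\square$

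#### 1.3.2. Convergence.

*Proof of Theorem 1.* Normalize as in § 1.1 and let $r=|v^0|$. Both $R_A$ and $R_B$ map the ball of radius $r$ into itself. By Proposition 1, they satisfy (7) on that ball with a common constant $K$. For $N=R_AR_B$ we have

$$E_N(x,x')=E_{R_B}(x,x')+E_{R_A}(R_Bx,R_Bx'),\qquad D_N(x)=D_{R_B}(x)+D_{R_A}(R_Bx).\tag{16}$$

So $N$ satisfies (7) with the same $K$, and Lemma 1 applies. By continuity, $u^n\to u=J_Bv$. Finally, $Nv=v$ means that $J_A(2u-v)=u$. Thus $v-u\in B(u)$ and $u-v\in A(u)$. $\square$

Remark 1 gives the following consequence, in which nothing needs to be known about the solution.

**COROLLARY 1.** *Suppose that each of the maximal monotone operators $A$ and $B$ is affine or polynomial, and that (1) has a solution. Under (3), $v^n$ and $u^n$ converge strongly.*

*Remark 2.* For parameters in $[0,1]$, condition (3) cannot be weakened. Take $H=\mathbb C$, $\lambda=1$, $Az=iz$ and $B=0$. Then $|v^{n+1}|^2=(1-2\mu_n)|v^n|^2$. If $\sum\mu_n<\infty$ and $v^0\neq0$, the sequence $u^n=v^n$ does not tend to the solution $0$.

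#### 1.3.3. A weaker assumption for the classical algorithm.

When $\theta_n=\frac12$, one of the two constants in (6) may be allowed to grow slowly. This will be used in § 3.3.

**PROPOSITION 2.** *Let $\theta_n=\frac12$ and $0\in A(0)\cap B(0)$. Suppose that for each bounded subset of $H\times H$ there are $K\geq2$, $C_j\geq2$ and $\eta_j>0$, with $\eta_j\to0$ and $C_j/\log\log(1/\eta_j)\to0$, such that*

$$\delta(p-p')\leq K\delta(p)+C_j\delta(p')+\eta_j\qquad\text{for all }j,\tag{17}$$

*whenever $p,p'$ lie in that set and both belong to $A$ or both belong to $B$. Then $v^n$ converges strongly.*

*Proof.* We may take $\lambda=1$. Keep the notation of Lemma 1, and let $T=\frac12(I+N)$. Then

$$E_T(x,x')=\tfrac12E_N(x,x')+\tfrac14|(x-Nx)-(x'-Nx')|^2.$$

By (16) and (17), $E_T(x,x')\leq KD_T(x)+C_jD_T(x')+4\eta_j$ on the ball of radius $r=|v^0|$. Summing along $L$ steps of the orbit gives

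$$|v^m-v^l|^2\leq|v^{m+L}-v^{l+L}|^2+K(|v^m|^2-r_\infty^2)+C_j(|v^l|^2-|v^{l+L}|^2)+4L\eta_j.\tag{18}$$

By (11) and the monotonicity of $|d_n|$, we have $|v^{n+1}-v^n|^2\leq r^2/(n+1)$. So for $l\geq m$ the first term on the right is at most $r^2l^2/L$.

Let $l_i=2^{3^i}$. For large $j$, let $I_j$ be the largest integer with $l_{I_j}\leq\eta_j^{-1/2}$; then $C_j/I_j\to0$. There is an index $i$ with $I_j/2\leq i<I_j$ and

$$|v^{l_i}|^2-|v^{l_{i+1}}|^2\leq r^2/\lfloor I_j/2\rfloor.$$

Take $l=l_i$ and $L=l_{i+1}-l_i=l^3-l$. As $j\to\infty$, we have $l\to\infty$, and the first, third and fourth terms on the right of (18) tend to $0$. Weak lower semicontinuity of the norm gives $|v^m-v|^2\leq K(|v^m|^2-r_\infty^2)$, which tends to $0$ as $m\to\infty$. $\square$

## 2. Necessity of the condition.

### 2.1. Introduction.

In this section $\theta_n=\frac12$, and $\lambda>0$ is fixed. Condition (4) cannot be necessary for an individual pair $(A,B)$, as the finite dimensional case shows. Since it bears on each operator separately, we ask which operators $B$ can be combined with an arbitrary linear operator.

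**DEFINITION.** A maximal monotone operator $B$ with $0\in B(0)$ has *property* (P) if $v^n$ converges strongly for every linear maximal monotone $A$ and every $v^0$.

Let $B_k$ be maximal monotone on $H_k$, with $0\in B_k(0)$. Their *Hilbert sum* $\bigoplus B_k$ acts coordinatewise on $\bigoplus H_k$. It is maximal monotone, and its resolvent also acts coordinatewise.

A *copy* of an operator $B_0$ is an operator $cL^*B_0L+S$, where $c>0$, $L$ is a bounded linear bijection, and $S$ is bounded and skew. Copies and Hilbert sums of odd operators are odd.

**THEOREM 2.** *Let $B_0$ be maximal monotone on a Hilbert space $H_0$, with $0\in B_0(0)$.*

(i) *Suppose that $H_0=\mathbb R^d$ and that the graph of $B_0$ is semialgebraic. Then $B_0\oplus B_0\oplus\cdots$, acting on $\ell^2(\mathbb N;\mathbb R^d)$, has property* (P) *if and only if $B_0$ is quasi-odd at the origin.*

(ii) *For arbitrary $B_0$, every Hilbert sum of a sequence of copies of $B_0$ has property* (P) *if and only if (6) holds on the whole graph of $B_0$ for some $K$.*

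### 2.2. Construction of a linear operator.

Multiplying the operators by $\lambda$, we assume from now on that $\lambda=1$. We shall make the iterates follow a chain of quarter circles with summable errors. This plan comes from Hundal's example [14] and is also used in [11]. Here, however, the nonlinear operator is prescribed, and only the linear one is at our disposal.

Given the $B_k$ and unit vectors $w_k,z_k\in H_k$, put

$$\beta_k(s)=\tfrac12\big[s-(R_{B_k}(sw_k),z_k)\big],\qquad s\in\mathbb R.\tag{19}$$

Each $\beta_k$ is nondecreasing and $1$-Lipschitz, and $\beta_k(0)=0$.

**LEMMA 2.** *Suppose there are $\varepsilon_k>0$ and a decreasing sequence $\omega_k\in(0,1]$, $k\geq1$, such that*

$$\beta_k(-\varepsilon_k)\leq-\omega_k,\qquad\sum_{k\geq2}\Big(\frac{\omega_{k+1}}{\omega_k}+\frac{\beta_k(1)}{\omega_k}+\frac{\varepsilon_k\omega_{k-1}}{\omega_{k+1}}\Big)<\infty.\tag{20}$$

*Then $B=\bigoplus B_k$ does not have property* (P).

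*Proof.* Let $(e_k)$ be the canonical basis of $\ell^2$. With $\omega_0=0$, define

$$Se_k=\omega_{k-1}e_{k-1}-\omega_ke_{k+1},\qquad Q=(I+S)^{-1}(I-S).$$

The operator $S$ is skew with $\|S\|\leq2$, so $Q$ is orthogonal and $\|(I+S)^{-1}\|\leq1$.

Let $W,Z:\ell^2\to\bigoplus H_k$ be the isometries given by $We_k=w_k$ and $Ze_k=z_k$. The map $WQZ^*$ is linear and nonexpansive. By Minty's theorem, it equals $R_A$ for some linear maximal monotone $A$.

Write $\beta(x)=(\beta_k(x_k))_k$, so that $Z^*R_BWx=x-2\beta(x)$. If $v^0=Wx^0$, then $v^n=WT^nx^0$, where

$$Tx=\tfrac12\big[x+Q(x-2\beta(x))\big]=x-(I+S)^{-1}\Phi(x),\qquad\Phi(x)=Sx+(I-S)\beta(x).$$

The map $T$ is nonexpansive. It suffices to find an orbit of $T$ which is not a Cauchy sequence.

Fix $k\geq3$. For $0\leq t\leq\pi/2$, let $s(t)$ be the least $s\geq0$ such that $\beta_{k-1}(-s)=-\omega_{k-1}\cos t$. It exists by (20), it is nonincreasing in $t$, and

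$$\omega_{k-1}\cos t\leq s(t)\leq\varepsilon_{k-1}.$$

Set

$$c(t)=\cos t\,e_k+\sin t\,e_{k+1},\qquad x(t)=c(t)-s(t)e_{k-1}.$$

Then $\beta(x(t))=-\omega_{k-1}\cos t\,e_{k-1}+g(t)$, where $|g(t)|\leq\beta_k(1)+\beta_{k+1}(1)$. Also

$$Sc(t)=\omega_{k-1}\cos t\,e_{k-1}-\omega_kc'(t)-\omega_{k+1}\sin t\,e_{k+2}.$$

The two terms $\pm\omega_{k-1}\cos t\,e_{k-1}$ cancel in $\Phi(x(t))$, and we are left with

$$\Phi(x(t))+\omega_kc'(t)=-\omega_{k+1}\sin t\,e_{k+2}-(s(t)-\omega_{k-1}\cos t)Se_{k-1}+(I-S)g(t).$$

We have $|Se_{k-1}|\leq2\omega_{k-2}$ and $|(I+S)^{-1}c'-c'|\leq|Sc'|\leq4\omega_{k-1}$. Therefore

$$|Tx(t)-x(t)-\omega_kc'(t)|\leq\gamma_k\omega_k,$$

where

$$\gamma_k=4\omega_{k-1}+\frac{\omega_{k+1}+2\varepsilon_{k-1}\omega_{k-2}+3\beta_k(1)+3\beta_{k+1}(1)}{\omega_k}.$$

For $t+\omega_k\leq\pi/2$, Taylor's formula now gives

$$|Tx(t)-x(t+\omega_k)|\leq\gamma_k\omega_k+\omega_k^2+s(t)-s(t+\omega_k).$$

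Let $n_k=\lfloor\pi/(2\omega_k)\rfloor$. We add these inequalities for $t=j\omega_k$, $0\leq j<n_k$, and use the nonexpansiveness of $T$. Since $|x(0)-e_k|\leq\varepsilon_{k-1}$ and $|x(n_k\omega_k)-e_{k+1}|\leq\omega_k+\varepsilon_{k-1}$, we obtain

$$|T^{n_k}e_k-e_{k+1}|\leq2\gamma_k+3\omega_k+3\varepsilon_{k-1}.$$

By (20), the right side is summable in $k$. Choose $m\geq3$ so that its sum over $k\geq m$ is less than $\frac14$. Then the orbit of $e_m$ passes within $\frac14$ of $e_k$ for every $k\geq m$, and it is not a Cauchy sequence. $\square$

### 2.3. Proof of Theorem 2.

*Sufficiency.* In case (i), Proposition 1 gives (6) on bounded subsets of the graph of $B_0$. Summing over the coordinates gives (6) on bounded subsets of the graph of the Hilbert sum.

In case (ii), the graph of a copy is the image of the graph of $B_0$ under the linear map

$$(y,b)\mapsto(L^{-1}y,\ cL^*b+SL^{-1}y),$$

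which multiplies $\delta$ by $c$. Thus all copies, and their Hilbert sums, satisfy (6) with the same $K$.

In both cases Theorem 1 applies, since a linear operator is odd.

*Necessity in* (i). We use two standard facts [8], [19]:

- a semialgebraic family of nonempty sets has a semialgebraic selection;
- a positive semialgebraic function $F$ on an interval $(0,\tau_0)$ satisfies $F(\tau)\sim c\tau^\nu$ as $\tau\to0$, for some $c>0$ and some rational $\nu$.

Suppose that $B_0$ is not quasi-odd at the origin, and let $R=R_{B_0}$. Condition (b) of Proposition 1 fails. So for each $\tau\in(0,\frac18]$ there are $x,z\in\mathbb R^d$ with

$$0<|x|\leq1,\qquad D_R(x)<\tau E_R(x,-\tau x),\qquad|z|=1,\qquad(Rx,z)=|Rx|.$$

We choose them semialgebraic in $\tau$, and put

$$\phi(s)=\tfrac12\big[s-(R(sx),z)/|x|\big],\qquad F(\tau)=-\phi(-\tau).$$

The function $\phi$ is nondecreasing and $1$-Lipschitz with $\phi(0)=0$, so $0\leq F(\tau)\leq\tau$. On the one hand,

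$$2\phi(1)=1-|Rx|/|x|\leq D_R(x)/|x|^2.$$

On the other hand, taking the scalar product with $z$ gives

$$|Rx-R(-\tau x)|\geq\big[1+\tau-2(\phi(1)+F(\tau))\big]|x|,$$

whence $E_R(x,-\tau x)\leq8(\phi(1)+F(\tau))|x|^2$. It follows that $\phi(1)<4\tau(\phi(1)+F(\tau))$, and so

$$0\leq\phi(1)<8\tau F(\tau).$$

In particular $F>0$, and $F(\tau)\sim c\tau^\nu$ with $\nu\geq1$.

Now take $\tau=\tau_k=2^{-k^2}$, with the corresponding $x$, $z$ and $\phi$. Let $m=\lceil|x|^{-2}\rceil$ and $\rho=\sqrt m\,|x|\in[1,2]$. Let $B_k$ be the sum of $m$ operators equal to $B_0$, and set

$$w_k=(x,\dots,x)/\rho,\qquad z_k=(z,\dots,z)/\sqrt m.$$

Formula (19) gives $\beta_k(s)=\rho\,\phi(s/\rho)$. With $\omega_k=F(\tau_k)$ and $\varepsilon_k=2\tau_k$, we obtain

$$\beta_k(-\varepsilon_k)\leq-\omega_k,\qquad\frac{\beta_k(1)}{\omega_k}\leq16\tau_k,\qquad\frac{\omega_{k+1}}{\omega_k}\sim2^{-\nu(2k+1)},\qquad\frac{\varepsilon_k\omega_{k-1}}{\omega_{k+1}}\sim2^{1-k^2+4\nu k}.$$

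After discarding finitely many indices, Lemma 2 applies. This concludes the proof, because $\bigoplus B_k$ is just $B_0\oplus B_0\oplus\cdots$.

*Necessity in* (ii). Suppose that (6) fails on the graph for every $K$, and let $0<\eta<\frac12$. After multiplying $B_0$ by a positive constant, we find $p=(y,b)$ and $p'=(y',b')$ in its graph with

$$q(p,p')=-1,\qquad\delta(p)+\delta(p')<\eta.$$

We claim that, for some unit vector $e$, the graph of some copy contains points within $O(\sqrt\eta)$ of $(e,0)$ and of $(0,-e)$.

Suppose first that $y$ and $y'$ are linearly independent. A change of variables $L$ preserves $\delta$ and $q$, and reduces us to $y=e$, $y'=\sqrt\eta\,e'$ with $e,e'$ orthonormal. Put

$$\tilde b=\delta(p)e,\qquad\tilde b'=-e+\delta(p')\eta^{-1/2}e'.$$

The points $(y,\tilde b)$, $(y',\tilde b')$ give the same values of $\delta$ and $q$ as $p$, $p'$. Hence the linear map $S_0$, defined on the span of $y,y'$ by $S_0y=\tilde b-b$ and $S_0y'=\tilde b'-b'$, satisfies $(S_0x,x)=0$. If $P$ is the orthogonal projection onto this span, then

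$$S=S_0P-(S_0P)^*(I-P)$$

is a skew extension of $S_0$. Adding $S$ gives the required copy.

Otherwise, exchanging $p$ and $p'$ if necessary, we have $y\neq0$ and $y'=ty$ with $|t|\leq1$. Then $(b',y)=-1-t\delta(p)$ and $\delta(p')=t(b',y)$, so $|t|\leq2\eta$. Let $e=y/|y|$, and define $L$ by $Le=y$ and $L=\kappa I$ on $e^\perp$. As $\kappa\to0^+$, the images of $p$ and $p'$ in the graph of $L^*B_0L$ tend to

$$(e,\ \delta(p)e)\qquad\text{and}\qquad(te,\ -(1+t\delta(p))e).$$

This proves the claim.

For such a copy $B'$, nonexpansiveness gives $|R_{B'}(\pm e)-e|=O(\sqrt\eta)$. Let $\omega_k=2^{-k^2}$. We can therefore choose copies $B_k$ and unit vectors $w_k=z_k$ with

$$|R_{B_k}(\pm w_k)-w_k|\leq2^{-k}\omega_k.$$

Then $\beta_k(1)\leq2^{-k}\omega_k$ and $\beta_k(-1)\leq-1+\omega_k$. As $\beta_k$ is $1$-Lipschitz, $\beta_k(-2\omega_k)\leq-\omega_k$. Thus (20) holds with $\varepsilon_k=2\omega_k$, and Lemma 2 applies. $\square$

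## 3. Examples.

### 3.1. A semilinear equation on the whole space.

Let $H=L^2(\mathbb R^d)$ and $f\in H$, and consider

$$-\Delta u+u^3=f.$$

We take $Bu=-\Delta u$ on $H^2(\mathbb R^d)$ and $Au=u^3-f$ on $L^2\cap L^6$. Neither resolvent is compact, neither operator is uniformly monotone on bounded sets of $H$, and $A$ is not odd unless $f=0$.

Both operators are polynomial. If the equation has a solution in $H^2\cap L^6$ and (3) holds, Corollary 1 shows that $u^n$ and $-\Delta u^n=(v^n-u^n)/\lambda$ converge in $L^2$. Hence $u^n$ converges to the solution in $H^2(\mathbb R^d)$.

### 3.2. Unequal powers.

Let $\alpha,\gamma$ be positive rationals, let $c>0$, and set

$$B_0(t)=t^\alpha\quad(t\geq0),\qquad B_0(t)=-c|t|^\gamma\quad(t<0).$$

*The coordinatewise extension of $B_0$ to $\ell^2$ has property* (P) *if and only if $\alpha=\gamma$.*

If $\alpha=\gamma$, case 1 of Remark 1 applies, whatever the value of $c$. If $\alpha>\gamma$, choose $\kappa$ with $1<\kappa<\alpha/\gamma$, and take $y=s$, $y'=-s^\kappa$. Then

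$$\delta(p-p')\geq cs^{1+\kappa\gamma},\qquad\delta(p)+\delta(p')=s^{1+\alpha}+cs^{\kappa+\kappa\gamma},$$

so (6) fails as $s\to0$. The case $\alpha<\gamma$ is symmetric. The assertion now follows from Theorem 2(i).

When $\alpha\neq\gamma$ and $\alpha,\gamma\geq1$, the failure affects $u^n$ itself. Indeed, (11) and (16) give $(Bu^n,u^n)\to0$. Since $|B_0(t)|\leq C|t|$ on bounded sets, $v^n-u^n=\lambda Bu^n\to0$. Strong convergence of $u^n$ can thus fail for a strictly increasing scalar nonlinearity of any prescribed finite smoothness, whereas it holds for every increasing polynomial vanishing at $0$.

### 3.3. A graph which is not semialgebraic.

Let $s_2=1$ and, for $j\geq2$,

$$t_j=s_j/j^4,\qquad s_{j+1}=\exp(-\exp(jt_j^{-4})).$$

Then $s_{j+1}<t_j$ and $(j+1)^4s_{j+1}\leq1$. Define a maximal monotone graph on $\mathbb R$ by $B_0(t)=t^3$, except that

$$B_0(t)=-s_j^3\quad(-s_j<t<-t_j),\qquad B_0(-t_j)=[-s_j^3,-t_j^3].$$

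For $p=(s_j/j,\,s_j^3/j^3)$ and $p'=(-t_j,-s_j^3)$, we have $\delta(p)=\delta(p')=s_j^4/j^4$ and $\delta(p-p')\geq s_j^4/j$. So $B_0$ is not quasi-odd at the origin.

Nevertheless, its extension to $\ell^2$ has property (P). Let $p=(y,b)$ and $p'=(y',b')$ be points of $B_0$ with entries bounded by $r$, and fix $j$. There are four cases.

- If $|y'|\geq t_j$, then $\delta(p-p')\leq4r^2\leq4r^2t_j^{-4}\delta(p')$.
- If $s_{j+1}\leq|y'|<t_j$, then $-p'\in B_0$. Hence $\delta(p+p')\geq0$, and $\delta(p-p')\leq2\delta(p)+2\delta(p')$.
- If $|y'|<s_{j+1}\leq|y|$, then $|b'|\leq|b|$, and $\delta(p-p')\leq4\delta(p)$.
- If $|y|,|y'|<s_{j+1}$, then $|b|\leq s_{j+1}|y|$ and $|b'|\leq s_{j+1}|y'|$. Hence $\delta(p-p')\leq2s_{j+1}(y^2+y'^2)$.

Summing over the coordinates gives (17) on the ball of radius $r\geq1$ in $\ell^2\times\ell^2$, with

$$K=4,\qquad C_j=4r^2t_j^{-4},\qquad\eta_j=4r^2s_{j+1}.$$

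A linear monotone operator also satisfies (17) with these constants. Since $C_j/\log\log(1/\eta_j)=O(1/j)$, Proposition 2 gives property (P).

## 4. Conclusion.

In the strong convergence statement of Lions and Mercier, oddness can be replaced by the local inequality (4), and the constant parameter $\frac12$ by any sequence satisfying (3). For semialgebraic operators acting coordinatewise, this inequality is exactly what is needed against all linear operators. Its global form is the weakest sufficient hypothesis that is inherited by Hilbert sums of copies.

The converse has two limits. It concerns $v^n$, that is, the primal and dual iterates together; $u^n$ alone may converge strongly for other reasons, such as uniform monotonicity. Also, § 3.3 shows that for an arbitrary graph acting coordinatewise, property (P) is strictly weaker than quasi-oddness. We do not have an exact criterion in that generality.

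## REFERENCES

[1] J. B. BAILLON, R. E. BRUCK AND S. REICH, *On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces*, Houston J. Math., 4 (1978), pp. 1–9.

[2] S. BARTZ, H. H. BAUSCHKE AND Y. GAO, *Baillon–Bruck–Reich revisited: divergent-series parameters and strong convergence in the linear case*, preprint.

[3] H. H. BAUSCHKE AND P. L. COMBETTES, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, New York, 2017.

[4] H. H. BAUSCHKE, B. LUKENS AND W. M. MOURSI, *Affine nonexpansive operators, Attouch–Théra duality and the Douglas–Rachford algorithm*, arXiv:1603.09418, 2016.

[5] J. M. BORWEIN, B. SIMS AND M. K. TAM, *Norm convergence of realistic projection and reflection methods*, Optimization, 64 (2015), pp. 161–178.

[6] H. BREZIS AND F. E. BROWDER, *Nonlinear ergodic theorems*, Bull. Amer. Math. Soc., 82 (1976), pp. 959–961.

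[7] H. BREZIS AND P. L. LIONS, *Produits infinis de résolvantes*, Israel J. Math., 29 (1978), pp. 329–345.

[8] J. BOCHNAK, M. COSTE AND M.-F. ROY, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[9] R. E. BRUCK, *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space*, J. Funct. Anal., 18 (1975), pp. 15–26.

[10] M. N. BÙI AND P. L. COMBETTES, *The Douglas–Rachford algorithm converges only weakly*, SIAM J. Control Optim., 58 (2020), pp. 1118–1120.

[11] M. N. BÙI, H. LUO AND X. WANG, *The Douglas–Rachford algorithm for normal cones converges only weakly*, arXiv:2610.26147, 2026.

[12] M. N. DAO, M. K. TAM AND T. D. TRUONG, *Weak and strong convergence of a general splitting approach for monotone multioperator inclusions*, arXiv:2611.05884, 2026.

[13] G. GRIPENBERG, *On the asymptotic behavior of nonlinear contraction semigroups*, Math. Scand., 44 (1979), pp. 385–397.

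[14] H. S. HUNDAL, *An alternating projection that does not converge in norm*, Nonlinear Anal., 57 (2004), pp. 35–61.

[15] P. L. LIONS AND B. MERCIER, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[16] E. MITIDIERI, *Asymptotic behaviour of some second order evolution equations*, Nonlinear Anal., 6 (1982), pp. 1245–1252.

[17] H. OKOCHI, *A note on asymptotic strong convergence of nonlinear contraction semigroups*, Proc. Japan Acad. Ser. A, 56 (1980), pp. 83–84.

[18] B. F. SVAITER, *On weak convergence of the Douglas–Rachford method*, SIAM J. Control Optim., 49 (2011), pp. 280–287.

[19] L. VAN DEN DRIES AND C. MILLER, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.
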